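# Polynomial-time support recovery over an exponentially large dictionary for periodic diffusions with ℓ₁-bounded drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of sparse drift estimation allows exponentially many candidate functions, but its estimators examine every candidate. We consider a $d$-dimensional diffusion with unit noise whose periodic drift is expanded in the full trigonometric dictionary with frequencies in $\{-K,\dots,K\}^d$. This dictionary has $p=d(2K+1)^d$ elements. Assuming that the $\ell_1$-norm of the coefficients is bounded by a known constant, we estimate them from one trajectory to Euclidean accuracy $\varepsilon$, with observation time and computational cost polynomial in $d$, $K$ and $1/\varepsilon$. The degree of the polynomial depends on the $\ell_1$-bound and is very large. If $K$ and the inverse of the smallest nonzero coefficient are polynomial in $d$, the support is therefore recovered at a cost polylogarithmic in $p$. No reversibility, irrepresentable condition, partial orthogonality or bound on the order of interaction is needed. Under a standard lattice assumption, the corresponding regression problem has no polynomial-time solution, even with one nonzero coefficient.

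## 1 Introduction

Selecting the terms of a stochastic differential equation from a list of candidates is a basic problem of high-dimensional statistics. One observes a path of

$$dX_t=b(X_t)\,dt+dW_t,\qquad b=\sum_{j=1}^p\theta_0^j\phi_j, \tag{1.1}$$

where $W$ is a standard Brownian motion in $\mathbb R^d$ and the fields $\phi_j$ are known. The aim is to find the support of $\theta_0$. Penalised likelihood methods have been analysed for linear systems [2, 10] and for general drifts [1, 6]. Marushkevych, Pina and Podolskij [17] prove sign consistency and asymptotic normality of the adaptive Lasso, given a suitable pre-estimator. For $p\gg d$ they propose a marginal pre-estimator under a partial orthogonality condition. They also point out that $p$ may grow like $\exp((dT)^\delta)$, where $T$ is the observation time.

In that regime a direct computation of these estimators takes exponential time, because even the marginal estimator requires one stochastic integral per candidate. Such dictionaries arise as soon as interactions of every order are admitted. For example, the simulations of [17] use cosines of single coordinates. Admitting all the functions $\cos\langle k,x\rangle$ with bounded integer entries $k_i$ makes $p$ exponential in $d$. This paper asks whether the support can then be found without going through the dictionary.

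The analogy with regression suggests that it cannot. Finding one hidden cosine from independent noisy observations is as hard as standard lattice problems [21]. Moreover, in fixed dimension and under smoothness conditions, diffusion and regression experiments are asymptotically equivalent [9].

We show that for diffusions the answer is nevertheless positive. For the full trigonometric dictionary and coefficients of bounded $\ell_1$-norm, Theorem 2.2 gives a pre-estimator whose observation time and cost are polynomial in the dimension, the largest frequency and the inverse accuracy. Theorem 2.3 deduces sign consistency and oracle asymptotic normality when $dK$ and the inverse of the smallest coefficient are at most a small power of $T$. The necessary eigenvalue and mixing bounds are proved from the $\ell_1$-bound.

The closest algorithms come from learning theory. Large Fourier coefficients can be found in polynomial time if the function can be evaluated at chosen points [12, 15]. If its values are instead revealed along a uniform random walk on the hypercube, coefficients of low degree can be found in polynomial time [4], and those of arbitrary degree in quasi-polynomial time [14]; see [8] for a recent result on juntas. Markov random fields of bounded order can be learned from Glauber dynamics, with constants exponential in the order [11]. In (1.1), no function values are supplied, the order may equal $d$, and the walk is driven by the unknown function itself. Its invariant law is unknown and it need not be reversible.

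The proof has four parts.

1. The invariant density is bounded above and below, uniformly in $d$ and $K$.
2. The curl of $b$ and the function $\operatorname{div}b+|b|^2$ can be measured equally well from the past and from the future. These are the reciprocal characteristics of the diffusion [7]. We recover $b$ from their spectra by a contraction argument.
3. To find these spectra we grow a small space of path functionals, one time step at a time. The scheme of alternating tensor products and spectral projections is adapted from the work of Li and Liu on Gaussian mixtures [16]. Their argument uses a positive semidefinite moment matrix, which irreversibility destroys. A martingale argument shows that on a short time window the total loss is still a small fraction of the signal.
4. A short window cannot separate neighbouring frequencies. A counting inequality shows that only polynomially many frequencies are compatible with the space, and a prefix search as in [12, 15] lists them.

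The result concerns polynomial versus exponential cost. Its exponent is far too large for practical use, and the observation time is not claimed to be optimal. The $\ell_1$-bound limits the total strength of the drift, so it excludes systems in which all $d$ coordinates feel forces of order one. Proposition 5.1 shows that some restriction of this kind is necessary.

Sections 1.1 and 1.2 fix the setting, and Section 2 contains the main results. Section 3 constructs the frequency search behind the pre-estimator. Section 4 gives the concentration inequalities and Section 5 two lower bounds. The remaining proofs are in Section 6.

### 1.1 Notation

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with uniform probability measure $dx$, and let $e_k(x)=e^{\mathrm i\langle k,x\rangle}$ for $k\in\mathbb Z^d$. We write $|\cdot|$ for Euclidean norms and for cardinalities. A scalar or vector function $f$ on $\mathbb T^d$ has Fourier coefficients $f_k$, and

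$$\|f\|_2^2=\sum_k|f_k|^2,\qquad \|f\|_A=\sum_k|f_k|,\qquad f_S=\sum_{k\in S}f_ke_k .$$

We write $\mathcal S$ for the support of $\theta_0$, $s=|\mathcal S|$, and $\theta^{\min}=\min_{j\in\mathcal S}|\theta_0^j|$.

### 1.2 Model and assumption

Fix an integer $K\ge1$. The dictionary consists of all vector fields with one nonzero component, equal to

$$1,\qquad \sqrt2\cos\langle k,x\rangle\qquad\text{or}\qquad \sqrt2\sin\langle k,x\rangle .$$

Here $k$ runs through $\{-K,\dots,K\}^d\setminus\{0\}$ modulo sign. These $p=d(2K+1)^d$ fields are orthonormal in $L^2(dx)$, so the Euclidean distance between parameters equals the $L^2$-distance between drifts. As usual for periodic drifts [19], the process lives in $\mathbb R^d$ and is ergodic modulo $2\pi$. Periodicity takes the place of the confinement condition in [17]. The initial value $X_0$ is independent of $W$ and otherwise arbitrary.

**Assumption $(\mathcal A)$:** $\|b\|_A\le B$ for a known constant $B\ge1$.

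This holds if $\|\theta_0\|_1\le B/\sqrt2$.

Let $L=\frac12\Delta+b\cdot\nabla$ be the generator and $P_t$ the semigroup. The invariant density $\mu$ on $\mathbb T^d$ is smooth and positive, and

$$\tfrac12\Delta\mu=\operatorname{div}(b\mu). \tag{1.2}$$

The symbol $\mathbb E_\mu$ refers to the two-sided stationary process. It is applied only to functions of the increments and of positions modulo $2\pi$. The reversed stationary process is a diffusion with unit noise and drift

$$\bar b=\nabla\log\mu-b,$$

see [13]. The Fisher information matrix is $C_\infty=(\int\langle\phi_i,\phi_j\rangle\mu\,dx)_{i,j\le p}$.

The *cost* of a procedure counts arithmetic operations, evaluations of elementary functions, random draws and readings of the path. Standard linear algebra is counted as polynomial in the matrix size, and rounding is not tracked. Given a target accuracy $\varepsilon\le1/2$, a quantity is called *polynomial* if it is at most $(dK/\varepsilon)^C$ with $C$ depending only on $B$.

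## 2 Main results

We begin with the conditioning of the problem. The proof is in Section 6.1.

**Proposition 2.1.** *Under $(\mathcal A)$ there is $\Lambda\ge B$, depending only on $B$, such that*

$$\Lambda^{-1}\le\mu\le\Lambda,\qquad |\bar b|\le\Lambda .$$

*In particular, all eigenvalues of $C_\infty$ lie in $[\Lambda^{-1},\Lambda]$. The first two derivatives of $b$ and $\bar b$ are bounded by a polynomial in $dK$ whose coefficients depend only on $B$.*

Thus $C_\infty$ is well conditioned although $p\gg d$. The central result is the following.

**Theorem 2.2.** *For every $B\ge1$ there are a constant $C_B\ge1$ and a randomised procedure with the following property. Let $d,K\ge1$ and $\varepsilon,\alpha\in(0,1/2]$, and put*

$$T_*=(dK/\varepsilon)^{C_B}\log(1/\alpha).$$

*The procedure reads the path at finitely many times in $[0,T_*]$, has cost at most $T_*$, and lists the nonzero coordinates of a vector $\widetilde\theta\in\mathbb R^p$. Under $(\mathcal A)$,*

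$$\mathbb P\big(|\widetilde\theta-\theta_0|\le\varepsilon\big)\ge1-\alpha .$$

*Proof.* Put $\zeta=\varepsilon/8$ and define

$$V=\operatorname{div}b+|b|^2,\qquad \Omega^{ij}=\partial_ib^j-\partial_jb^i\quad(i<j). \tag{2.1}$$

Apply Theorem 3.3 to each of these functions with accuracy $\zeta/d$. This gives a symmetric set $\mathcal L$ of polynomial size such that

$$\sum_{k\notin\mathcal L}\Big(|V_k|^2+\sum_{i<j}|\Omega_k^{ij}|^2\Big)\le\zeta^2. \tag{2.2}$$

The two terms of $V$ may cancel, so $\mathcal L$ can miss frequencies of $b$. We recover them iteratively.

Suppose that we have a real estimate $\widetilde b$ with error $\mathfrak e=\|b-\widetilde b\|_2\le B$. Initially $\widetilde b=0$. Set $\tau=\zeta^2/(2B)$ and $R=8B\Lambda$, and let

$$S=\{k:|\widetilde b_k|\ge\tau\},\qquad \mathcal C=\mathcal L\cup(S+S)\cup\{k:|k|\le R\}.$$

We have $|S|\le4B^2/\tau^2$, and the ball has at most $(2d+1)^{R^2}$ points. Hence $\mathcal C$ has polynomial size, with the same bound in every round.

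If $k\notin S$, then either $|b_k|\le2\tau$ or $|b_k|\le2|b_k-\widetilde b_k|$. Therefore

$$\|b-b_S\|_2\le(2B\tau+4\mathfrak e^2)^{1/2}\le\zeta+2\mathfrak e .$$

For $k\notin S+S$ we have $\mathrm i\,k\cdot b_k=V_k-(|b|^2-|b_S|^2)_k$. Lagrange's identity gives

$$|k|^2|b_k|^2=|k\cdot b_k|^2+\sum_{i<j}|\Omega^{ij}_k|^2 .$$

Sum over $k\notin\mathcal C$, and use (2.2) together with $|b|,|b_S|\le B$. This yields

$$R\,\|b-b_{\mathcal C}\|_2\le\zeta+\big\||b|^2-|b_S|^2\big\|_2\le3B\zeta+4B\mathfrak e .$$

As the next estimate, take the $L^2(\mu)$-projection of $b$ onto the frequencies in $\mathcal C$, computed to accuracy $\zeta$ by Lemma 4.3. By that lemma, its error is at most

$$\frac\Lambda R(3B\zeta+4B\mathfrak e)+\zeta\le\frac{\mathfrak e}2+2\zeta\le B .$$

After $\lceil\log_2(2B/\varepsilon)\rceil$ rounds the error is at most $\varepsilon$. Discarding frequencies outside the dictionary does not increase it.

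The whole procedure evaluates polynomially many expectations to inverse polynomial accuracy, either from the path (Lemma 4.2) or by simulation (Lemma 6.3). Divide the failure probability $\alpha$ among these evaluations. If none fails, the bounds above hold, and the time and cost are at most $T_*$ for a suitable $C_B$. The procedure is stopped if it reaches this budget. ∎

We now turn to support recovery. Put $c=1/(8C_B)$. Given the path on $[0,T]$, compute $\widetilde\theta$ with $\varepsilon=T^{-c}$ and $\alpha=1/T$. Let

$$\widehat{\mathcal S}=\{j:|\widetilde\theta^j|>T^{-c}\},$$

and let $\widehat\theta$ be the maximum likelihood estimator among vectors supported in $\widehat{\mathcal S}$.

**Theorem 2.3.** *Fix $B$ and let $T\to\infty$. The quantities $d$, $K$ and $\theta_0\ne0$ may depend on $T$. Assume $(\mathcal A)$ and*

$$dK\le T^c,\qquad\theta^{\min}>2T^{-c}.$$

*Then $\widehat{\mathcal S}$ is computed at cost at most $T$, and $\mathbb P(\operatorname{sign}\widehat\theta=\operatorname{sign}\theta_0)\to1$. For any unit vectors $v=v_T\in\mathbb R^s$,*

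$$\frac{\sqrt T\;v^\top(\widehat\theta_{\mathcal S}-\theta_{0,\mathcal S})}{\big(v^\top(C_\infty^{\mathcal{SS}})^{-1}v\big)^{1/2}}\ \xrightarrow{\ \mathcal D\ }\ \mathcal N(0,1).$$

*Proof.* Here $T_*\le T^{1/4}\log T\le T$. By Theorem 2.2, $\widehat{\mathcal S}=\mathcal S$ with probability at least $1-1/T$. It therefore suffices to study the likelihood estimator on $\mathcal S$. Its error is $G_T^{-1}\epsilon_T$, where

$$G_T=\Big(\frac1T\int_0^T\langle\phi_i,\phi_j\rangle(X_t)\,dt\Big)_{i,j\in\mathcal S},\qquad \epsilon_T=\Big(\frac1T\int_0^T\phi_j(X_t)\cdot dW_t\Big)_{j\in\mathcal S}.$$

Write $G=C_\infty^{\mathcal{SS}}$. We have $\mathbb E|\epsilon_T|^2\le2s/T$, and Lemma 4.1 gives $\mathbb E\|G_T-G\|_{\rm op}^2=O(s^2d/T)$.

Since $|\theta_0|\le B$, we have $s\le B^2T^{2c}$. As $c\le1/8$, it follows that $s^3d/T\to0$. Proposition 2.1 now yields

$$\sqrt T\,|(G_T^{-1}-G^{-1})\epsilon_T|=o_{\mathbb P}(1),\qquad |G_T^{-1}\epsilon_T|=O_{\mathbb P}(\sqrt{s/T})=o_{\mathbb P}(\theta^{\min}).$$

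The second bound gives the signs. Finally, $\sqrt T\,v^\top G^{-1}\epsilon_T/(v^\top G^{-1}v)^{1/2}$ is the terminal value of a continuous martingale whose quadratic variation tends to one in probability. The martingale central limit theorem completes the proof. ∎

**Remark 2.4.** For $K=1$ and $d=\lfloor T^c\rfloor$, the dictionary has at least $3^{\lfloor T^c\rfloor}$ elements, while the selection step costs at most $T$. More generally, suppose that $K$ and $1/\theta^{\min}$ are bounded by known powers of $d$. Since $d\le\log p$, Theorem 2.2 with $\varepsilon<\theta^{\min}/2$ recovers the signed support at cost $(\log p)^{O(1)}\log(1/\alpha)$. The number of active terms may grow polynomially in $d$. Each may involve all coordinates, and their frequencies may satisfy arbitrary linear relations.

## 3 Construction of the pre-estimator

This section finds the spectra of the functions (2.1). From now on, statements about procedures refer to the event that all expectations have been evaluated to the requested accuracy.

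### 3.1 Measurements from both directions of time

A normalised short increment has conditional mean close to $b$ given its starting point, but close to $-\bar b$ given its endpoint. We need statistics whose two conditional means agree.

**Definition 1.** A real function $f$ on $\mathbb T^d$ is *observable* if, for every inverse polynomial $\xi\in(0,1)$, we can construct a statistic $Y$ with the following properties. It depends on finitely many values of the path in an interval $[0,\ell]$ with $\ell\le\xi$, and

$$\big|\mathbb E_\mu[Y\mid X_t=x]-f(x)\big|\le\xi\qquad\text{for all }x\in\mathbb T^d,\ t\in\{0,\ell\}.$$

Moreover, the corresponding conditional second moments, and the cost of constructing and evaluating $Y$, are polynomial.

**Lemma 3.1.** *Under $(\mathcal A)$, the functions $V$ and $\Omega^{ij}$ are observable.*

*Proof.* For $t\le1/2$ let

$$Y^{ij}=t^{-2}(X^i_t-X^i_0)(X^j_{2t}-X^j_t).$$

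The constants in the $O$-terms below are polynomial, by Proposition 2.1. We have $\mathbb E[X^j_{2t}-X^j_t\mid X_t]=tb^j(X_t)+O(t^2)$. Itô's formula gives

$$\mathbb E_x[(X_t^i-x^i)b^j(X_t)]=\int_0^t\mathbb E_x\big[(\partial_ib^j+b^ib^j)(X_u)+(X_u^i-x^i)Lb^j(X_u)\big]du .$$

Hence

$$\mathbb E_\mu[Y^{ij}\mid X_0=x]=(\partial_ib^j+b^ib^j)(x)+O(\sqrt t).$$

Time reversal exchanges the two increments and changes both signs, so

$$\mathbb E_\mu[Y^{ij}\mid X_{2t}=x]=(\partial_j\bar b^i+\bar b^i\bar b^j)(x)+O(\sqrt t).$$

Since $b+\bar b$ is a gradient, both conditional means of $Y^{ij}-Y^{ji}$ equal $\Omega^{ij}+O(\sqrt t)$. By (1.2),

$$\operatorname{div}\bar b+|\bar b|^2=-\operatorname{div}b+|b|^2+\frac{\Delta\mu-2b\cdot\nabla\mu}{\mu}=V .$$

So both conditional means of $\sum_iY^{ii}$ equal $V+O(\sqrt t)$. The conditional second moments are $O(t^{-2})$. It remains to take $t$ inverse polynomial and small enough. ∎

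### 3.2 Finding the spectrum

The functions (2.1) have frequencies in $\mathcal K=\{-2K,\dots,2K\}^d$. Their $A$-norms are at most $B_1=B^2+2dKB$. The key step finds one frequency that correlates with a given residual.

**Proposition 3.2.** *Assume $(\mathcal A)$, and let $s_1\ge1$ and $1/\zeta\ge1$ be polynomial. Let $r$ be an observable trigonometric polynomial with $\|r\|_2\le\Lambda B_1$ and a known polynomial bound on $\|r\|_\infty$. At polynomial cost one can produce a list of elements of $\mathcal K$ with the following properties.*

*(i) Its length has a polynomial bound that depends only on $B,d,K,s_1,\zeta$.*

*(ii) If $\|r\|_2\ge\zeta$, the list meets every set $S\subset\mathcal K$ such that*

$$|S|\le s_1,\qquad\sum_{k\in S}|(\mu r)_k|^2\ge\frac{\|r\|_2^2}{4\Lambda^2}. \tag{3.1}$$

*Proof.* Apply Lemma 6.3 to the space constructed in Lemma 6.1. ∎

We repeat this step in the manner of orthogonal matching pursuit.

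**Theorem 3.3.** *Assume $(\mathcal A)$. Let $f$ be one of the functions (2.1), and let $\zeta\le1$ be inverse polynomial. At polynomial cost one can find a symmetric set $\mathcal L\subset\mathcal K$ with $\|f-f_{\mathcal L}\|_2\le\zeta$.*

*Proof.* Put $\tau=\zeta^2/(4\Lambda^4B_1)$, $s_1=\lceil B_1/\tau\rceil$ and $S_0=\{k:|f_k|\ge\tau\}$. Then

$$|S_0|\le s_1,\qquad\|f-f_{S_0}\|_2\le\sqrt{B_1\tau}=\frac{\zeta}{2\Lambda^2}.$$

Start with $\mathcal L=\emptyset$ and repeat the following $s_1+1$ times. Let $r=f-\pi_{\mathcal L}f$, where $\pi_{\mathcal L}$ is the $L^2(\mu)$-projection onto the frequencies in $\mathcal L$. Apply Proposition 3.2 to $r$, and add the resulting frequencies and their negatives to $\mathcal L$.

We check that the proposition applies. By its part (i), $|\mathcal L|$ has one polynomial bound throughout. Lemma 4.3 gives $\|r\|_2\le\Lambda B_1$, and hence $\|r\|_\infty\le B_1+|\mathcal L|^{1/2}\Lambda B_1$.

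To observe $r$, use $Y-\widetilde f(X_0)$. Here $Y$ is the statistic for $f$, and $\widetilde f$ is the approximation of $\pi_{\mathcal L}f$ from Lemma 4.3. The function $\widetilde f$ has a polynomial Lipschitz constant. Conditioning on $X_\ell$ in place of $X_0$ therefore changes the mean of $\widetilde f(X_0)$ by at most a polynomial multiple of $\sqrt\ell$. So $r$ is observable.

Consider a round in which $\|f-f_{\mathcal L}\|_2>\zeta$. We have $r_k=f_k$ outside $\mathcal L$, so $\|r\|_2>\zeta$. We also have $(\mu r)_k=0$ on $\mathcal L$. With $S=S_0\setminus\mathcal L$, this gives

$$\frac{\|r\|_2^2}{\Lambda}\le\int\mu r^2dx=\sum_{k\notin\mathcal L}(\mu r)_k\overline{f_k}\le\|(\mu r)_S\|_2\|r\|_2+\Lambda\|r\|_2\frac{\zeta}{2\Lambda^2}.$$

Thus (3.1) holds, and the round adds a new element of $S_0$. This can happen at most $s_1$ times. Since $\|f-f_{\mathcal L}\|_2$ never increases, the claim follows. ∎

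## 4 Concentration inequalities

Throughout this section $(\mathcal A)$ holds, and $C$ depends only on $B$.

**Lemma 4.1.** *If $u$ is bounded on $\mathbb T^d$ and $\int u\mu\,dx=0$, then*

$$\|P_tu\|_\infty\le C\,3^{d/2}e^{-t/(2\Lambda^2)}\|u\|_\infty,\qquad \mathbb E\Big(\frac1T\int_0^Tu(X_t)\,dt\Big)^2\le\frac{Cd}{T}\|u\|_\infty^2 .$$

*Proof.* The Poincaré inequality for $dx$ and Proposition 2.1 give $\operatorname{Var}_\mu(v)\le\Lambda^2\int|\nabla v|^2\mu\,dx$. Since $\frac d{dt}\operatorname{Var}_\mu(P_tu)=-\int|\nabla P_tu|^2\mu\,dx$, we obtain

$$\|P_tu\|_2\le\Lambda^{1/2}e^{-t/(2\Lambda^2)}\|u\|_\infty .$$

The density of $x+W_1$ modulo $2\pi$ is at most $(\sum_{n\in\mathbb Z}e^{-n^2/2})^d\le3^d$. Girsanov's theorem and the Cauchy–Schwarz inequality thus give $\|P_1v\|_\infty\le e^{B^2/2}3^{d/2}\|v\|_2$. This proves the first bound.

Together with $\|P_tu\|_\infty\le\|u\|_\infty$, it implies $\int_0^\infty\|P_tu\|_\infty dt\le Cd\|u\|_\infty$. The second bound follows from the Markov property. ∎

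**Lemma 4.2.** *Let $\Psi$ be a function of finitely many increments and positions modulo $2\pi$ in a time window of length at most $3$. Suppose that its evaluation cost and $\mathbb E_\mu|\Psi|^{3/2}$ have known polynomial bounds. Then $\mathbb E_\mu\Psi$ can be evaluated to any inverse polynomial accuracy $\xi$, with failure probability $\alpha'\le1/2$. The observation time and cost are a polynomial multiple of $\log(1/\alpha')$. The choice of $\Psi$ may depend on the part of the path already used.*

*Proof.* Truncating $\Psi$ at $\pm M$ changes its mean by at most $M^{-1/2}\mathbb E_\mu|\Psi|^{3/2}$. This is at most $\xi/3$ for a polynomial $M$.

Evaluate the truncated statistic on $n$ new windows, each preceded by a gap of length $C(d+\log(M/\xi))$. By Lemma 4.1, its conditional mean given everything before the gap is within $\xi/3$ of its stationary mean. By the Azuma–Hoeffding inequality, $n\ge CM^2\xi^{-2}\log(1/\alpha')$ windows suffice. ∎

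**Lemma 4.3.** *Let $\mathcal C$ be a symmetric set of polynomially many frequencies, and let $f$ be $b^i$, $V$ or $\Omega^{ij}$. The $L^2(\mu)$-projection $\pi_{\mathcal C}f$ onto $\operatorname{span}\{e_k:k\in\mathcal C\}$ satisfies*

$$\|f-\pi_{\mathcal C}f\|_2\le\Lambda\|f-f_{\mathcal C}\|_2 .$$

*It can be computed to any inverse polynomial accuracy in $\|\cdot\|_A$, at polynomial cost.*

*Proof.* The inequality follows from $\Lambda^{-1}\le\mu\le\Lambda$.

In the real trigonometric basis $(\varphi_a)$ of the span, the normal equations have a matrix with eigenvalues in $[\Lambda^{-1},\Lambda]$. It is therefore enough to evaluate their entries to inverse polynomial accuracy. Apply Lemma 4.2 to $\varphi_a\varphi_{a'}(X_0)$ and to $Y\varphi_a(X_0)$. For $V$ and $\Omega^{ij}$, take $Y$ from Lemma 3.1. For $b^i$, take $Y=(X^i_t-X^i_0)/t$, whose mean given $X_0$ is within $t\|Lb^i\|_\infty$ of $b^i(X_0)$. ∎

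## 5 Lower bounds

The first result shows that Theorem 2.2 cannot be made polynomial in $B$ as well.

**Proposition 5.1.** *Let $d=2$, $K=n$ and $B=n+1$, and let the process be stationary. If an estimator has error at most $1/(5\sqrt n)$ with probability at least $3/4$ for every drift satisfying $(\mathcal A)$, then $T\ge4^n$.*

*Proof.* Put $u=\sin^2(x_1/2)$ and consider the drifts $(-n\sin x_1,0)$ and $(-n\sin x_1,u^n)$. Both satisfy $(\mathcal A)$, and both have invariant density proportional to $e^{-4nu}$. Their squared distance is $\binom{4n}{2n}2^{-4n}\ge1/(4n+1)$. The estimator therefore distinguishes them, and the total variation distance between the two path laws is at least $1/2$.

On the other hand, $ue^{-2u}\le1/(2e)$, and $\int e^{-4nu}dx\ge e^{-2n}$ by Jensen's inequality. So the Kullback–Leibler divergence is $\frac T2\int u^{2n}\mu\,dx\le\frac T24^{-n}$. Pinsker's inequality gives $T\ge4^n$. ∎

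The second result concerns the regression analogue of (1.1). Its data are independent pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i\mid x_i\sim\mathcal N(b(x_i),I)$. We use the following form of the learning with errors assumption; see [3, 18, 20] for its relation to worst-case lattice problems.

**Assumption (LWE):** Fix any $a\ge3$, and let $q\in[d^a,2d^a]$ be prime. No randomised polynomial-time algorithm recovers a uniform $k\in\{0,1\}^d$ with probability at least $1/2$ from polynomially many samples $(u,\langle u,k\rangle+e\bmod q)$. Here $u$ is uniform in $\{0,\dots,q-1\}^d$ and $e$ is a discrete Gaussian of width $d^2$.

**Proposition 5.2.** *Under (LWE), no polynomial-time algorithm recovers the support in the regression model with probability at least $3/4$ for every drift, even when $B=K=s=1$ and $\theta^{\min}\ge1/\sqrt2$.*

The argument is essentially that of Song, Zadik and Bruna [21].

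*Proof.* In dimension $d+1$, let the only nonzero component of $b$ be the last one, equal to $\cos\langle k,x'\rangle$ with $x'=(x_1,\dots,x_d)$. Then $\operatorname{div}b=0$, so $\mu=1$.

Given a sample $(u,w)$ as in (LWE), draw $v$ uniformly from $[0,1)^d$ and put $x'=2\pi(u+v)/q$. This point is uniform on $\mathbb T^d$. Take $\cos(2\pi w/q)+\mathcal N(0,1)$ as the last response, and generate the remaining coordinates independently. The mean of this response differs from $\cos\langle k,x'\rangle$ by at most $2\pi(d+|e|)/q$.

Thus $n$ transformed samples are within total variation distance $O(nd^2/q)$ of a regression sample. For polynomial $n$ this tends to zero when $a$ is large enough. Since the support determines $k$, an algorithm for the regression problem would contradict (LWE). ∎

## 6 Auxiliary results and proofs

### 6.1 Control of the invariant density

*Proof of Proposition 2.1.* The main task is to bound $\|\mu\|_A$. We split off a bounded number of coordinates and treat them by the maximum principle. On the other coordinates we use Fourier series.

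Put $c_0=17B^2$ and $R_0=\lceil4c_0^2\rceil$. Choose an integer $R\ge R_0$, and then $\epsilon>0$, such that

$$\xi:=c_0^2R^{-1/2}+17BR\epsilon\le c_0^{-R_0}/8 .$$

These constants depend only on $B$.

*Step 1: the exceptional coordinates.* For $J\subset\{1,\dots,d\}$, let $n_J(k)$ be the number of nonzero entries of $k$ outside $J$. There is a set $J$ with $|J|\le2RB/\epsilon$ such that

$$\sum_{k:\ k_j\ne0,\ n_J(k)\le2R}|b_k|\le\epsilon\qquad\text{for all }j\notin J. \tag{6.1}$$

To construct it, start from $J=\emptyset$ and add violating indices one at a time. Each addition decreases $\sum_k|b_k|\min(n_J(k),2R)$ by more than $\epsilon$, and this sum is initially at most $2RB$.

*Step 2: a convolution inequality.* Write $x=(x',x'')$ with $x'=x_J$, and expand

$$\mu=\sum_l\mu^{(l)}(x')e_l(x''),\qquad b=\sum_lb^{(l)}(x')e_l(x'').$$

Put $a_l=\int|\mu^{(l)}|\,dx'$ and $w_l=\sum_{k:\,k''=l}|b_k|$. Then $a_0=1$, $|b^{(l)}|\le w_l$ and $\sum_lw_l\le B$. We claim that

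$$a_l\le\frac{17B}{|l|}\sum_{l'\ne0}w_{l'}a_{l-l'}\qquad(l\ne0). \tag{6.2}$$

Let $P^0_t$ be the semigroup of $L_0=\frac12\Delta+b^{(0)}\cdot\nabla$. Let $u=\varphi(x')e_{-l}(x'')$, where $\varphi$ is smooth, complex-valued and bounded by one. Under $L_0$ the coordinates $x'$ evolve autonomously and determine the whole drift. Integrating out the Brownian motion in $x''$ gives $|P_t^0u|\le e^{-|l|^2t/2}$.

Hence $\psi=\int_0^\infty P_t^0u\,dt$ solves $L_0\psi=-u$ and satisfies $|\psi|\le2/|l|^2$. It is smooth by elliptic regularity, and it equals $e_{-l}(x'')$ times a function of $x'$.

Let $\Gamma=\|\nabla\psi\|_\infty$. We use the identity

$$\psi=e^{t\Delta/2}\psi-\int_0^te^{v\Delta/2}(\tfrac12\Delta\psi)\,dv$$

and the dimension-free bound $\|\nabla e^{t\Delta/2}g\|_\infty\le t^{-1/2}\|g\|_\infty$. They give

$$\Gamma\le2|l|^{-2}t^{-1/2}+2\sqrt t\,(1+B\Gamma).$$

The choice $\sqrt t=1/(4B|l|)$ yields $\Gamma\le17B/|l|$. Since $\int(L\psi)\mu\,dx=0$,

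$$\int\varphi\,\mu^{(l)}dx'=\int\mu\,(b-b^{(0)})\cdot\nabla\psi\,dx .$$

Only the $l$-th coefficient of $\mu(b-b^{(0)})$ contributes on the right. Taking the supremum over $\varphi$ proves (6.2).

*Step 3: summation.* Let $n(l)$ be the number of nonzero entries of $l$. Put $A_n=\sum_{n(l)\le n}a_l$ and $A=\sum_la_l$, which is finite because $\mu$ is smooth. Since $|l|^2\ge n(l)$, (6.2) gives

$$A-A_n\le c_0A/\sqrt n .$$

In particular $A\le2A_{R_0}$.

Now let $1\le n\le R_0$ and sum (6.2) over $1\le n(l)\le n$. Divide the terms $w_{l'}a_{l-l'}$ into three groups.

- Those with $n(l-l')<n$ sum to at most $BA_{n-1}$.
- Those with $n(l-l')>R$ sum to at most $Bc_0A/\sqrt R$.
- In the remaining terms the supports of $l'$ and $l-l'$ intersect, since otherwise $n(l)>n$. Also $n(l')\le2R$. By (6.1), these terms sum to at most $R\epsilon A$.

Hence $A_n\le1+c_0A_{n-1}+\xi A$. Starting from $A_0=1$, we get $A_{R_0}\le2c_0^{R_0}(1+\xi A)$. By the choice of $\xi$, it follows that $A\le8c_0^{R_0}$.

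*Step 4: the upper bound.* Equation (1.2) implies

$$|k||\mu_k|\le2\sum_{k^*}|b_{k^*}||\mu_{k-k^*}|. \tag{6.3}$$

So $\sum_k|k||\mu_k|\le2B\|\mu\|_A$, and the frequencies with $|k|>4B$ carry at most half of $\|\mu\|_A$. For the other frequencies we use $|\mu_k|\le a_{k''}$. This gives

$$\|\mu\|_A\le\Lambda_0:=16\,c_0^{R_0}(8B+1)^{2RB/\epsilon},\qquad|\nabla\mu|\le2B\Lambda_0 .$$

Furthermore, (6.3) gives

$$\sum_k|k|^{n+1}|\mu_k|\le2B\sum_k(|k|+K\sqrt d)^n|\mu_k| .$$

Hence the derivatives of $\mu$ up to order three are bounded by a polynomial in $dK$.

*Step 5: the lower bound.* By (1.2) and Itô's formula, $\mu(y)=\mathbb E[\mu(y+W_t)Z_t]$, where

$$Z_t=\exp\Big(-\int_0^tb\cdot dW-\int_0^t\big(\tfrac12|b|^2+\operatorname{div}b\big)dv\Big)$$

and the integrands are evaluated at $y+W_v$.

Let $U$ be the centred solution of $\Delta U=\operatorname{div}b$. Its Fourier series shows that $|U|\le B$ and $|\nabla U|\le B$. By Itô's formula,

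$$\int_0^t\operatorname{div}b\,dv=2U(y+W_t)-2U(y)-2\int_0^t\nabla U\cdot dW .$$

Consequently $\mathbb EZ_t^{-1}\le e^{4B+5B^2t}$.

For $t=2\log(2\Lambda_0)$ we have $\mathbb E\mu(y+W_t)\ge1-\Lambda_0e^{-t/2}=1/2$. The Cauchy–Schwarz inequality gives

$$\tfrac14\le\mathbb E[\mu(y+W_t)Z_t]\;\mathbb E[\mu(y+W_t)Z_t^{-1}]\le\mu(y)\,\Lambda_0e^{4B+5B^2t}.$$

Together with Step 4, this proves all the assertions. ∎

### 6.2 Construction of the space of path functionals

Let $r,s_1,\zeta$ be as in Proposition 3.2, and set

$$h=10^{-4}\Lambda^{-8},\qquad m=K^4d^2,\qquad\delta=\frac hm,\qquad\eta=\frac{10^{-4}\zeta^2}{\Lambda^3ms_1}.$$

Let $\gamma=\mathcal N(0,\delta I_d)$, and let $\mathcal H_n=L^2(\gamma^{\otimes n})$ be the real Hilbert space, with norm $\|\cdot\|$. Let $\mathcal U\subset\mathcal H_1$ be the space of affine functions. For $z=(z_1,\dots,z_n)$ write $\Sigma z=z_1+\dots+z_n$ and

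$$\psi_{k,n}(z)=e_k(\Sigma z).$$

This is a unit vector in the complexification of $\mathcal H_n$, and $\psi_{k,n}=\psi_{k,1}^{\otimes n}$. Subspaces and projections are complexified when needed.

For the stationary process, let $Z^-$ and $Z^+$ be the vectors of increments read from the times $-n\delta$ and $n\delta$ towards time zero:

$$Z_l^\pm=X_{\pm(n-l)\delta}-X_{\pm(n-l+1)\delta},\qquad l=1,\dots,n .$$

Define a bilinear form on $\mathcal H_n$ by

$$H_n(g,g')=\mathbb E_\mu\big[r(X_{-n\delta})\,g(Z^-)\,g'(Z^+)\,r(X_{n\delta})\big].$$

If $X$ were a Brownian motion, $H_n(g,g)$ would equal $\sum_k|r_k|^2|\langle g,\psi_{k,n}\rangle|^2$. In general the form need not be symmetric or positive.

**The construction.** Start with $\mathcal G_0=\mathbb R$. Given an orthonormal basis of $\mathcal G_{n-1}$, multiply it by $1,z_n^1/\sqrt\delta,\dots,z_n^d/\sqrt\delta$. This gives an orthonormal basis of $\mathcal G_{n-1}\otimes\mathcal U$. In this basis, compute a symmetric matrix within $\eta$ of the symmetric part of $H_n$, in operator norm. Let $\mathcal G_n$ be the span of its eigenvectors with eigenvalue greater than $2\eta$.

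**Lemma 6.1.** *We have $\dim\mathcal G_n\le N:=\lceil2\Lambda^5B_1^2/\eta\rceil$ for all $n\le m$. The construction, and the evaluation of the basis of $\mathcal G_m$ at a point, have polynomial cost. If $\|r\|_2\ge\zeta$ and $S\subset\mathcal K$ satisfies (3.1), then some $k\in S$ satisfies*

$$\operatorname{dist}(\psi_{k,m},\mathcal G_m)\le1/4 .$$

*Proof.* Let $Q_n$ be the projection onto $\mathcal G_n$. Let $D_n$ be the projection onto the discarded space, that is, the orthogonal complement of $\mathcal G_n$ in $\mathcal G_{n-1}\otimes\mathcal U$. By construction,

$$H_n(g,g)\ge\eta\|g\|^2\ \text{ on }\mathcal G_n,\qquad H_n(g,g)\le3\eta\|g\|^2\ \text{ on the range of }D_n. \tag{6.4}$$

*Step 1: factorisation.* Consider a diffusion with unit noise, any initial law and drift bounded by $\Lambda$. By Girsanov's theorem and Jensen's inequality, the density $\rho$ of $n$ consecutive increments of step $\delta$, relative to $\gamma^{\otimes n}$, satisfies

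$$\int\rho^a\,d\gamma^{\otimes n}\le e^{a(a-1)\Lambda^2n\delta/2}\qquad(a\ge1). \tag{6.5}$$

Let $\rho_n^\pm(y,\cdot)$ be the density of $Z^\pm$ given $X_{\pm n\delta}=y$. These are the densities of the first $n$ increments of a diffusion started at $y$, with drift $b$ for the sign $-$ and drift $\bar b$ for the sign $+$. In particular, integrating $\rho_m^\pm(y,\cdot)$ over its last $m-n$ arguments gives $\rho_n^\pm(y,\cdot)$.

Define $\mathcal H_n$-valued functions of $x\in\mathbb T^d$ by

$$F_n^0(x)(z)=(\mu r)(x-\Sigma z),\qquad F_n^\pm(x)(z)=F^0_n(x)(z)\,\rho_n^\pm(x-\Sigma z,z),$$

and put $M_n^\pm=F_n^\pm-F_n^0$.

The pair $(X_0,Z^\pm)$ has density $\mu(x-\Sigma z)\rho_n^\pm(x-\Sigma z,z)$ relative to $dx\otimes\gamma^{\otimes n}$. Hence

$$\mathbb E_\mu[r(X_{\pm n\delta})g(Z^\pm)\mid X_0=x]=\frac{\langle F_n^\pm(x),g\rangle}{\mu(x)}.$$

Past and future are independent given $X_0$. So if $\Pi$ is the projection onto the span of a finite orthonormal system $(g_a)$, then

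$$\sum_aH_n(g_a,g_a)=\int\frac{\langle\Pi F_n^-(x),\Pi F_n^+(x)\rangle}{\mu(x)}\,dx. \tag{6.6}$$

Substituting $y=x-\Sigma z$ and using (6.5) with $a=2$, we find

$$\int\|F_n^\pm\|^2dx\le2\Lambda^2\|r\|_2^2,\qquad\int\|M_m^\pm\|^2dx\le(e^{\Lambda^2h}-1)\|\mu r\|_2^2\le2\Lambda^4h\|r\|_2^2. \tag{6.7}$$

*Step 2: dimension and cost.* Take $\Pi=Q_n$ in (6.6). By (6.4) and (6.7),

$$\eta\dim\mathcal G_n\le2\Lambda^3\|r\|_2^2\le2\Lambda^5B_1^2 .$$

The basis of $\mathcal G_n$ is therefore evaluated by $n$ matrix–vector products of polynomial size.

To estimate $H_n(g,g')$ for unit vectors $g,g'$, use

$$\Psi=Y^-g(Z^-)g'(Z^+)Y^+ .$$

Here $Y^-$ and $Y^+$ are the statistic of Definition 1 for $r$, computed on $[-n\delta-\ell,-n\delta]$ and on $[n\delta,n\delta+\ell]$. Up to order and signs, $(Z^-,Z^+)$ consists of $2n$ consecutive increments. Hölder's inequality and (6.5) with $a=4$ give

$$\mathbb E_\mu|g(Z^-)g'(Z^+)|^{3/2}\le e^{3\Lambda^2h}\le2 .$$

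Given the path on $[-n\delta,n\delta]$, the variables $Y^\pm$ are independent. They have polynomial second moments, and their means are within $\xi$ of $r(X_{\pm n\delta})$. Therefore $\mathbb E_\mu|\Psi|^{3/2}$ is polynomial, and

$$|\mathbb E_\mu\Psi-H_n(g,g')|\le2\xi(2\|r\|_\infty+1).$$

By Lemma 4.2, each entry can be evaluated to accuracy $\eta/(N(d+1))$ at polynomial cost. This gives the required accuracy in operator norm.

*Step 3: the loss in one step.* Write $c_k=(\mu r)_k$, so that $F_n^0(x)=\sum_kc_ke_k(x)\overline{\psi_{k,n}}$. Let $\Pi$ project onto the span of the real and imaginary parts of the vectors $D_n\psi_{k,n}$, $k\in S$. Its rank is at most $2s_1$, its range lies in that of $D_n$, and $\Pi\psi_{k,n}=D_n\psi_{k,n}$ for $k\in S$. By Parseval's identity,

$$\int\|\Pi F_n^0\|^2dx\ge\sum_{k\in S}|c_k|^2\|D_n\psi_{k,n}\|^2 .$$

By (6.4), the left side of (6.6) is at most $6s_1\eta$. On the right side we use the elementary inequality

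$$\langle u+v,u+v'\rangle\ge\tfrac12\|u\|^2-\tfrac32\big(\|v\|^2+\|v'\|^2\big)$$

with $u=\Pi F_n^0$, $v=\Pi M_n^-$ and $v'=\Pi M_n^+$. Since $\Lambda^{-1}\le\mu\le\Lambda$, we obtain

$$\sum_{k\in S}|c_k|^2\|D_n\psi_{k,n}\|^2\le12\Lambda s_1\eta+3\Lambda^2\sum_\pm\int\|D_nM_n^\pm\|^2dx. \tag{6.8}$$

*Step 4: summing the losses.* Bounding the last term of (6.8) separately for each $n$ would cost a factor $m$. We avoid this by using the martingale property of the densities.

Split $z=(z',z'')$ with $z'=(z_1,\dots,z_n)$. The marginalisation property of $\rho^\pm$ gives

$$M_n^\pm(x)(z')=\int M_m^\pm(x+\Sigma z'')(z',z'')\,\gamma^{\otimes(m-n)}(dz'').$$

Apply $D_n$ in the variable $z'$. Jensen's inequality and the translation invariance of $dx$ yield

$$\int\|D_nM_n^\pm\|^2dx\le\int\|(D_n\otimes I)M_m^\pm\|^2dx .$$

The projections $D_n\otimes I$ on $\mathcal H_m$ are mutually orthogonal. Indeed, for $n'>n$ the range of $D_{n'}\otimes I$ lies in that of $Q_n\otimes I$. Hence, by (6.7),

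$$\sum_{n=1}^m\int\|D_nM_n^\pm\|^2dx\le2\Lambda^4h\|r\|_2^2 .$$

Sum (6.8) over $n$ and divide by $\sum_{k\in S}|c_k|^2\ge\|r\|_2^2/(4\Lambda^2)$. It follows that some $k\in S$ satisfies

$$\sum_{n=1}^m\|D_n\psi_{k,n}\|^2\le\frac{48\Lambda^3ms_1\eta}{\zeta^2}+48\Lambda^8h<\frac1{100}.$$

It remains to account for the restriction to affine functions. Let $Q_{\mathcal U}$ be the projection onto $\mathcal U$. Then

$$\|(I-Q_{\mathcal U})\psi_{k,1}\|^2=1-e^{-\delta|k|^2}(1+\delta|k|^2)\le\tfrac12\delta^2|k|^4\le8h^2/m .$$

Finally, $I-Q_m$ is the orthogonal sum over $n\le m$ of the projections $D_n\otimes I$ and $Q_{n-1}\otimes(I-Q_{\mathcal U})\otimes I$. Thus

$$\|(I-Q_m)\psi_{k,m}\|^2\le\tfrac1{100}+8h^2<\tfrac1{16}. \qquad ∎$$

### 6.3 Listing the frequencies close to a given space

We have $\langle\psi_{k,m},\psi_{k',m}\rangle=e^{-h|k-k'|^2/2}$ with $h$ small, so these vectors are far from orthogonal. To bound the number of them near $\mathcal G_m$ we use a robust version of Shearer's projection inequality [5]. It is proved by the tensorisation argument familiar from hypercontractivity.

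**Lemma 6.2.** *Let $E$ be a set with $q\ge2$ elements, and let $j\le d$. Let $I\subset\{1,\dots,j\}$ contain each index independently with probability $\kappa\in(0,1)$. Suppose that numbers $u(I,y)\in[0,1]$, $y\in E^I$, satisfy $\mathbb E\sum_yu(I,y)\le N$, where $N\ge1$. Then at most*

$$\big((3dq)^3N\big)^{8/\kappa}$$

*words $k\in E^j$ satisfy $\mathbb E\,u(I,k_I)\ge1/4$.*

*Proof.* Put $\beta=1/\log(3dq)\le1$, $\lambda=1+\beta$ and $\sigma=1+\kappa\beta/4$. We first show that every $a\in[0,\infty)^E$ satisfies

$$(1-\kappa)\|a\|_1^\lambda+\kappa\|a\|_\lambda^\lambda\le(1+1/d)\|a\|_\sigma^\lambda. \tag{6.9}$$

We may assume that $\|a\|_1=1$, and we omit zero entries. Write $\ell_i=\log(1/a_i)$ and $\mathsf H=\sum_ia_i\ell_i$, so that $\mathsf H\le\log q\le1/\beta$.

If $\beta\ell_i\le1$, then $1-e^{-\beta\ell_i}\ge\beta\ell_i/2$. Otherwise $a_i\beta\ell_i\le e^{-1/\beta}=1/(3dq)$. Hence the left side of (6.9) is

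$$1-\kappa\sum_ia_i(1-e^{-\beta\ell_i})\le1-\frac{\kappa\beta\mathsf H}2+\frac1{2d}.$$

By Jensen's inequality and $\lambda/\sigma\le2$,

$$\|a\|_\sigma^\lambda\ge e^{-2(\sigma-1)\mathsf H}\ge1-\frac{\kappa\beta\mathsf H}2\ge\frac12 .$$

This proves (6.9).

Inequality (6.9) bounds the norm of the linear map $a\mapsto(\sum_ia_i,(a_i)_{i\in E})$ from $\ell_\sigma$ to a weighted $\ell_\lambda$ space. The weights are $1-\kappa$ on the first entry and $\kappa$ on each of the others. Since $\sigma\le\lambda$, such norms multiply under tensor products: apply the bound in one variable, exchange the two norms by Minkowski's inequality, and continue.

Let $\mathcal M$ be the set of words in question and $M=|\mathcal M|$. Let $n(I,y)$ count the $k\in\mathcal M$ with $k_I=y$. The tensorised inequality, applied to the indicator of $\mathcal M$, gives

$$\mathbb E\sum_yn(I,y)^\lambda\le eM^{\lambda/\sigma}.$$

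By Hölder's inequality and $u\le1$,

$$\frac M4\le\mathbb E\sum_yn(I,y)u(I,y)\le eM^{1/\sigma}N^\beta .$$

The claim follows because $1-1/\sigma\ge\kappa\beta/8$ and $(4e)^{1/\beta}\le(3dq)^3$. ∎

**Lemma 6.3.** *Let $\mathcal G\subset\mathcal H_m$ have dimension at most a polynomial $N\ge1$, and an orthonormal basis that can be evaluated at polynomial cost. Put $q=4K+1$ and $\kappa=e^{-\pi^2/(2h)}$. Without further data, one can produce a list of at most $((3dq)^3N)^{8/\kappa}$ elements of $\mathcal K$ that contains every $k\in\mathcal K$ with $\operatorname{dist}(\psi_{k,m},\mathcal G)\le1/4$. For failure probability $\alpha'\le1/2$, the cost is a polynomial multiple of $\log(1/\alpha')$.*

*Proof.* The density of $\mathcal N(0,h)$ is at least $\kappa/(2\pi)$ on $[-\pi,\pi]$. Hence

$$\mathcal N(0,h)=\kappa\,\mathrm{Unif}[-\pi,\pi]+(1-\kappa)\nu$$

for a probability measure $\nu$, which can be sampled by rejection.

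Fix $j\le d$ and draw $I\subset\{1,\dots,j\}$ as in Lemma 6.2. Draw $w\in\mathbb R^d$ with independent coordinates. They are uniform on $[-\pi,\pi]$ for indices in $I$, have law $\nu$ for the other indices up to $j$, and have law $\mathcal N(0,h)$ beyond $j$. Then draw $z$ from $\gamma^{\otimes m}$ conditioned on $\Sigma z=w$, which is a Gaussian bridge. Unconditionally, $w\sim\mathcal N(0,hI_d)$ and $z\sim\gamma^{\otimes m}$.

Let $g$ be the vector of basis functions, and let $\mathbb E'$ denote expectation given $(I,w_{I^c})$. For a word $y\in\{-2K,\dots,2K\}^j$, define

$$a(y_I)=\mathbb E'\big[g(z)e^{-\mathrm i\langle y_I,w_I\rangle}\big],\qquad\operatorname{score}(y)=\mathbb E\min\big(|a(y_I)|^2,1\big).$$

The score has three properties.

*Prefixes of the desired frequencies have score at least $1/2$.* Write $\psi_{k,m}=v\cdot g+\chi$ with $|v|\le1$ and $\|\chi\|\le1/4$. Given $(I,w_{I^c})$, the quantity $\psi_{k,m}(z)e^{-\mathrm i\langle k_I,w_I\rangle}$ is a constant of modulus one. Hence $|a(k_I)|\ge1-\mathbb E'|\chi|$, and

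$$\operatorname{score}(k_1,\dots,k_j)\ge1-2\mathbb E|\chi|\ge\tfrac12 .$$

*Few words have score at least $1/4$.* The characters of $w_I$ are orthonormal under $\mathbb E'$. Bessel's inequality gives $\sum_{y_I}|a(y_I)|^2\le\mathbb E'|g(z)|^2$, and the right side has mean at most $N$. So Lemma 6.2 applies with

$$u(I,y_I)=\mathbb E\big[\min(|a(y_I)|^2,1)\mid I\big].$$

*The score can be estimated to within $1/8$.* Replace $a(y_I)$ by an average of $1024N$ conditionally independent draws. The mean error is at most $1/32$. The function $\min(|\cdot|^2,1)$ is $2$-Lipschitz, so the resulting bias is at most $1/16$. By Hoeffding's inequality, averaging independent repetitions adds an error of at most $1/16$, except with a probability exponentially small in their number.

Now build words one coordinate at a time. Extend each retained word in all $q$ ways, and retain an extension if its estimated score is at least $3/8$. Every prefix of a desired frequency is retained. Every retained word has score at least $1/4$, so each of the $d$ levels holds at most $((3dq)^3N)^{8/\kappa}$ words. Since $\kappa$ depends only on $B$, the cost is as claimed. ∎
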